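# The Data Complexity of Datalog Queries under Description Logic Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answering Datalog queries under description logic ontologies is undecidable, even for very weak logics. We determine which individual $\mathcal{ALCHIQ}$-ontologies are responsible. For every $\mathcal{ALCHIQ}$-TBox, either all Datalog queries can be evaluated in coNP data complexity, or some fixed Datalog query is r.e.-complete. The first case holds exactly when, for every ABox, each model receives a homomorphism with finite image from some model. For $\mathcal{ALCI}$-TBoxes we obtain a trichotomy between PTime, coNP-complete and r.e.-complete, and an algorithm that determines which case holds. For $\mathcal{ALCF}$-TBoxes the criterion is undecidable. Throughout, queries contain no inequalities, models may be infinite, and data and queries may use symbols that do not occur in the TBox.

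## 1 Introduction

An ontology lets a query see facts that the data only implies, including facts about objects that the data does not name. Recursion lets a query follow arbitrarily long chains of facts. The two are hard to combine: computing the certain answers to Datalog queries is undecidable already under very weak description logics (DLs) [LR98, Ros06].

There are three established remedies. One can keep the rules away from unnamed objects [MSS05], weaken recursion to path queries or monadic programs [CEO14, RK13], or admit only ontologies that pass an acyclicity test [CHK+13]. Only the third leaves Datalog intact. But acyclicity is merely a sufficient condition, and says nothing about an ontology that fails the test.

Lutz and Wolter [LW17] proposed to classify ontologies (TBoxes) one at a time, quantifying over all queries of a given language. They did so for conjunctive queries (CQs) and their relatives, where everything lies within coNP. We carry out this programme for Datalog, where a priori any complexity up to that of the halting problem might occur.

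The classification turns on one model-theoretic condition. A TBox $\mathcal T$ has the *finite image property (FIP)* if, for every ABox $\mathcal A$, every model of $\mathcal T$ and $\mathcal A$ has a finite part into which some model of $\mathcal T$ and $\mathcal A$ maps homomorphically. We prove the following.

**1.** If an $\mathcal{ALCHIQ}$-TBox has the FIP, then every Datalog query can be evaluated w.r.t. it in coNP. Otherwise, some Datalog query whose intensional relations are at most binary is r.e.-complete (Theorem 6.1).

So no such TBox has a complexity strictly between coNP and the halting problem. The result needs no complexity-theoretic assumption.

**2.** For $\mathcal{ALCFI}$-TBoxes with the FIP, Datalog evaluation is in PTime iff CQ-evaluation is (Theorem 4.4).

For monadic Datalog, this equivalence and the coNP bound hold without the FIP. The arity in Point 1 is therefore optimal.

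**3.** For every $\mathcal{ALCI}$-TBox, Datalog evaluation is in PTime, coNP-complete or r.e.-complete, and an algorithm determines which (Theorem 7.2).

**4.** An $\mathcal{ALCI}$-TBox has the FIP iff finite and unrestricted models give the same certain answers to all Datalog queries (Theorem 7.3).

For $\mathcal{ELI}$-TBoxes, the FIP means that the core chase terminates on every ABox. For these TBoxes, the property that acyclicity tests approximate is thus *necessary* for decidable recursion.

**5.** It is undecidable whether an $\mathcal{ALCF}$-TBox has the FIP (Theorem 8.1).

The main work lies in the lower bound of Point 1. For the TBox $\{A\sqsubseteq\exists r.A\}$ it is easy, since the infinite $r$-path can serve as a Turing tape. An arbitrary TBox poses three difficulties. Disjunction lets different models be infinite for different reasons. Inverse roles let a query match fold back on itself, so a step that appears to advance may not do so. Finally, the concepts that drive the generation of new objects may be invisible to positive queries [LW17, Section 6].

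We overcome these with *pinned rays*. These are infinite paths, in a homomorphically minimal structure, that every model mapping into the structure must follow. The next node of a pinned ray is identified by a greatest fixpoint, which Datalog cannot express in general. We show that the ray can be chosen so that, at its $n$-th node, the fixpoint is reached after $O(n)$ iterations. A program can then use the part of the ray that it has already found as the clock for finding the next node.

### Related Work

The undecidability results in [LR98, CR03, Ros06] construct particular ontologies or constraints in order to show that a language is undecidable. Our lower bound has to work with whichever TBox it is given. Classifications of individual ontologies were obtained in [LW17] and extended to guarded logics in [HLPW17]. Individual ontology-mediated queries are classified in [BtCLW14]. These works concern non-recursive queries, and we know of no earlier classification of individual ontologies for Datalog.

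The FIP is a relative of the finite universal models and universal model sets of [DNR08]. Termination of the core chase was shown decidable for guarded rules on a given database [Her12] and for linear rules on all databases [LMTU19]. Neither result covers disjunction or shows that termination is necessary for decidable querying.

Several of our tools are known. That the homomorphism closure of a guarded sentence is definable by a fixpoint was shown in [BFKR21]. Our behaviours are the usual summaries of two-way automata. The Ramsey argument in Section 7 follows the method of canonical functions [BPT13, KKOT15]. Section 8 adapts the tiling TBox of [BBLW16, LW17] and the hiding technique of [LW17].

## 2 Preliminaries

A *role* is a role name $r$ or its inverse $r^-$. $\mathcal{ALCHIQ}$-concepts are built from concept names and $\top$ using $\neg$, $\sqcap$ and $(\geq n\ r\ C)$. We treat $\exists$, $\forall$ and $\sqcup$ as abbreviations. An $\mathcal{ALCHIQ}$-*TBox* is a finite set of concept inclusions and role inclusions. In $\mathcal{ALCI}$ there are no role inclusions and always $n=1$. $\mathcal{ALCFI}$ adds functionality assertions to $\mathcal{ALCI}$, and $\mathcal{ALCF}$ is $\mathcal{ALCFI}$ without inverses. $\mathcal{ELI}$ is the fragment of $\mathcal{ALCI}$ without negation. We write $\Sigma$ for the signature of the TBox at hand.

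An *ABox* $\mathcal A$ is a non-empty finite set of facts $A(a)$ and $r(a,b)$, and $N$ always denotes its set of individuals. As in [LW17], individuals are interpreted as themselves, and ABoxes and queries may use symbols outside $\Sigma$. We identify interpretations with their sets of facts when convenient. We write $\mathcal I\to\mathcal J$, and say that $\mathcal J$ *receives* $\mathcal I$, if there is a homomorphism from $\mathcal I$ to $\mathcal J$ that fixes $N$ pointwise.

A *Datalog query* $\Pi$ is a program without constants, negation or inequality, with a distinguished relation $\mathsf{goal}$. Concept and role names occur only in rule bodies. The other relations are *intensional*. $\Pi$ is *monadic* (*binary*) if its intensional relations other than $\mathsf{goal}$ have arity at most one (two).

We write $\mathcal I\models\Pi(\bar a)$ if $\mathsf{goal}(\bar a)$ has a finite derivation in $\mathcal I$. This is preserved under homomorphisms. We write $\mathcal T,\mathcal A\models\Pi(\bar a)$ if it holds in all models of $\mathcal T$ and $\mathcal A$, finite or not. *Evaluating* $(\mathcal T,\Pi)$ means deciding this, given $\mathcal A$ and a tuple $\bar a$ from $N$. The problem is an instance of first-order entailment, and so is recursively enumerable (r.e.).

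**Definition 2.1.** Datalog evaluation w.r.t. $\mathcal T$ is *in PTime* (*in coNP*) if evaluating $(\mathcal T,\Pi)$ is so for every $\Pi$. It is *coNP-complete* if it is in coNP and some $(\mathcal T,\Pi)$ is coNP-hard. It is *r.e.-complete* if some $(\mathcal T,\Pi)$ is. We use the same terms for other query languages.

**Definition 2.2.** $\mathcal T$ has the *finite image property* if for every ABox $\mathcal A$ and every model $\mathcal I$ of $\mathcal T$ and $\mathcal A$, there are a model $\mathcal J$ of $\mathcal T$ and $\mathcal A$ and a homomorphism $\mathcal J\to\mathcal I$ with finite image.

**Example 2.3.**

1. The TBox $\{A\sqsubseteq\exists r.B,\ B\sqsubseteq\exists r^-.A\}$ is cyclic but has the FIP, since each new witness can use its parent as its own witness. Datalog evaluation is in PTime.
2. Adding $B\sqsubseteq B_1\sqcup B_2$ preserves the FIP, and Datalog evaluation becomes coNP-complete.
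3. Under $\{A\sqsubseteq B\sqcup\exists r.A\}$, every ABox has a model without unnamed objects. Yet the FIP fails, as witnessed by an infinite $r$-path in $A\sqcap\neg B$. Datalog evaluation is r.e.-complete.

A model of $\mathcal T$ and $\mathcal A$ is *universal* if all such models receive it. $\mathcal T$ is *materializable* if every ABox consistent with $\mathcal T$ has a universal model. For $\mathcal{ALCFI}$ this is one of the equivalent definitions in [LW17, Section 3]. An *ELIQ* is a query $C(x)$ with $C$ an $\mathcal{ELI}$-concept. We use two known results.

**Theorem 2.4** [LW17, Section 3]**.** If an $\mathcal{ALCFI}$-TBox is not materializable, then some ELIQ is coNP-hard to evaluate w.r.t. it.

**Theorem 2.5.** There is an algorithm that, given an $\mathcal{ALCI}$-TBox and an ELIQ, correctly reports either that evaluation is in PTime or that it is coNP-hard.

Theorem 2.5 combines the effective translation into constraint satisfaction problems of [BtCLW14], in the form stated in [LW17, Section 6], with the CSP dichotomy [Bul17, Zhu17] and its decidable criterion [Sig10].

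## 3 Runs and Behaviours

We first replace models by the trees generated by a finite grammar. We then describe which structures receive such a tree.

### 3.1 Presentations

A *forest* over $\mathcal A$ is an interpretation $X\supseteq\mathcal A$ whose elements outside $N$ form finitely branching trees below the individuals. Each such element is joined to its parent by at least one role. All other role edges join two individuals. Individuals have depth 0, and $X_{\le d}$ is the restriction of $X$ to depth at most $d$.

Homomorphisms between forests do not increase depth. By König's lemma, $X\to X'$ therefore holds iff $X_{\le d}\to X'$ for all $d$.

We write $\mathsf{lab}(x)$ for the set of concept names true at $x$, and $\mathsf{rol}(x,y)$ for the set of roles, possibly inverse, that lead from $x$ to $y$. The *pendant tree* at $y\notin N$ is the subtree rooted at $y$, together with its *top edge* $\mathsf{rol}(x,y)$, where $x$ is the parent of $y$. For a pendant tree $W$, we write $W_{\le d}$ for its first $d$ levels.

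A *grammar* has a finite set $Q$ of states. Each state $q$ comes with

- a non-empty set $\rho(q)$ of roles over $\Sigma$,
- a set $L(q)\subseteq\Sigma$ of concept names, and
- a non-empty set $\delta(q)\subseteq 2^Q$.

A *$q$-run* is a pendant tree whose nodes carry states, with $q$ at the root. A node with state $p$ has label $L(p)$ and is entered by the edge $\rho(p)$. Its children have pairwise distinct states, which form a member of $\delta(p)$.

A *seed* for $\mathcal A$ is a pair $(\mathcal B,\sigma)$, where $\mathcal B$ extends $\mathcal A$ by $\Sigma$-facts over $N$ and $\sigma\colon N\to2^Q$. A *run* from this seed is a forest obtained from $\mathcal B$ by attaching a $q$-run to $a$, for all $a\in N$ and $q\in\sigma(a)$.

**Definition 3.1.** A *presentation* of $\mathcal T$ consists of a grammar and, for each ABox $\mathcal A$, a set of *admissible* seeds, such that

1. every model of $\mathcal T$ and $\mathcal A$ receives a run from an admissible seed;
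2. every such run receives a model of $\mathcal T$ and $\mathcal A$;
3. admissibility can be checked in NP.

**Lemma 3.2.** Every $\mathcal{ALCHIQ}$-TBox has a presentation.

*Proof.* The *type* of an element is the set of subconcepts of $\mathcal T$ that it satisfies. Let $n_{\mathcal T}$ be the sum of $n$ over all subconcepts $(\ge n\ r\ C)$. Call a model of $\mathcal T$ and $\mathcal A$ *tame* if it is a forest, each node has at most $n_{\mathcal T}$ children, and its facts outside $\Sigma$ are those of $\mathcal A$.

Every model receives a tame model by the standard construction (cf. [GLHS08]). Discard the other facts outside $\Sigma$, unravel from the individuals without backtracking, and keep at each node only the children needed as witnesses for its at-least restrictions. Each step preserves types.

The state of a node $y$ with parent $x$ in a tame model is the triple consisting of the type of $x$, the edge $\mathsf{rol}(x,y)$ and the type of $y$. Let $Q$ be the set of states that occur in tame models over arbitrary ABoxes, with the evident $\rho$ and $L$. Put $D\in\delta(q)$ if $D$ is the set of states of the children of some node with state $q$. A seed is admissible if it is read off in the same way from a tame model over $\mathcal A$.

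For (1), keep one child of each state at every node of a tame model.

For (2), go through the run from the top and duplicate subtrees until the states of the children of each node have the multiplicities that they have in the witnessing tame model. Every node then has the same label, and the same multiset of edges and neighbouring types, as an element of its intended type in some model. By induction on concepts, every node has its intended type. Role inclusions hold because every edge is copied from a model. We thus obtain a tame model, and merging duplicates maps it to the run.

For (3), guess for each individual a type and a multiset of at most $n_{\mathcal T}$ states with that type as first component. Check that the guess agrees with the seed, and check the role inclusions and number restrictions at the individuals. If the checks succeed, the construction for (2) gives a tame model. ∎

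From now on $\mathcal T$ comes with a presentation, and all seeds are admissible. The runs over a fixed ABox form a compact space, in which two runs are close if they agree up to a large depth. The same holds for $q$-runs.

Call a forest *sufficient* if it receives a run or, equivalently, a model. Definition 3.1 gives:

$$\mathcal T\text{ has the FIP}\iff\text{every run }R\text{ has a sufficient truncation }R_{\le d}.\tag{$*$}$$

### 3.2 Behaviours

A *labelling* of a forest $X$ assigns a subset of $Q$ to each node. For a labelling $\ell$, define

$$\partial\ell(x)=\{p\mid \rho(p)\subseteq\mathsf{rol}(x,z)\text{ and }p\in\ell(z)\text{ for some }z\},$$

$$\Gamma\ell(x)=\{q\mid L(q)\subseteq\mathsf{lab}(x)\text{ and }D\subseteq\partial\ell(x)\text{ for some }D\in\delta(q)\}.$$

Let $S^0_X$ be constantly $Q$, let $S_X^{n+1}=\Gamma S_X^n$, and let $S_X=\bigcap_nS_X^n$. Call $\ell$ *closed* if $\ell\subseteq\Gamma\ell$ pointwise. Every node has finitely many neighbours, so $S_X$ is the greatest closed labelling.

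Hence $q\in S_X(x)$ iff some $q$-run, ignoring its top edge, maps to $X$ with its root going to $x$. We say that $X$ *supports* the seed $(\mathcal B,\sigma)$ if $\mathcal B\subseteq X$ and $\sigma(a)\subseteq\partial S_X(a)$ for all $a\in N$. Then $X$ is sufficient iff it supports a seed.

For a pendant tree $W$ and $s\subseteq Q$, perform the same iteration on $W$ alone, giving the parent of its root the constant label $s$. This yields labellings $S^n_{W,s}$ with limit $S_{W,s}$. The *behaviour* of $W$ consists of its top edge and the monotone function

$$\beta_W(s)=S_{W,s}(\text{root of }W).$$

There are at most $b=2^{2|\Sigma|}\cdot2^{|Q|2^{|Q|}}$ behaviours over $\Sigma$. Behaviours with the same top edge are compared pointwise.

The value of $S^n_{W,s}$ at the root depends only on the part of $W$ within distance $n$ of the root. Let $m_W$ be the least $n$ for which this value equals $\beta_W(s)$ for all $s$.

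Let $Y\supseteq N$ be a set of nodes that is closed under parents. A pendant tree *hangs off* $x\in Y$ if its root is a child of $x$ outside $Y$. For a labelling $\ell$ of $Y$, define $\Gamma_Y\ell$ like $\Gamma\ell$, giving the root of each tree $W$ that hangs off a node $x$ the label $\beta_W(\ell(x))$.

**Lemma 3.3.** The restriction of $S_X$ to $Y$ is the greatest $\ell$ with $\ell\subseteq\Gamma_Y\ell$. On a tree $W$ that hangs off $x$, the labelling $S_X$ equals $S_{W,S_X(x)}$. The same holds with a pendant tree and a fixed parent label in place of $X$.

*Proof.* If $\ell\subseteq\Gamma_Y\ell$, then extending $\ell$ by the labellings $S_{W,\ell(x)}$ gives a closed labelling of $X$, which is contained in $S_X$. Conversely, $S_X$ is closed on $W$ for the parent label $S_X(x)$, so it is contained in $S_{W,S_X(x)}$ there. Its restriction $\ell$ to $Y$ thus satisfies $\ell\subseteq\Gamma_Y\ell$. Both statements follow. ∎

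Consequently, replacing a pendant tree by one with the same behaviour changes neither $S_X$ outside that tree, nor the behaviours of the pendant trees that contain it, nor the set of supported seeds. If the new behaviour is larger (smaller), these can only grow (shrink).

A *context* $V$ is a pendant tree from which one proper pendant subtree has been removed. We write $V[W]$ for the result of filling the hole with $W$, and $V^\omega$ for $V[V[\cdots]]$.

## 4 The Finite Image Property

The depth in $(*)$ may depend on the run and on the ABox. We first show that one depth serves for all of them.

**Lemma 4.1.** Let $d=b^2+1$. Then $\mathcal T$ has the FIP iff $R_{\le d}$ is sufficient for every run $R$ over every ABox.

*Proof.* "If" follows from $(*)$. Suppose that $\mathcal T$ has the FIP but $R_{\le d}$ is not sufficient. Take a minimal finite parent-closed set of nodes of $R$ that induces a sufficient forest $X$. It contains a leaf $y$ of depth $k>d$, and $X-y$ is not sufficient.

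For $1\le i<k$, let $W_i$ be the pendant tree of $X$ at the ancestor of $y$ of depth $i$, and let $W_i^-=W_i-y$. There are $i<j<k$ such that $W_i$ and $W_j$ have the same behaviour, and so do $W_i^-$ and $W_j^-$. Write $W_i=V[W_j]$, so that $W_i^-=V[W_j^-]$. By Lemma 3.3, every $V^n[W_j]$ has the behaviour of $W_i$, and every $V^n[W_j^-]$ has that of $W_i^-$.

Obtain $X'$ from $X$ by replacing $W_i$ with $V^\omega$. Up to any given depth, $V^\omega$ agrees with $V^n[W_j]$ for large $n$. Hence $\beta_{V^\omega}\supseteq\beta_{W_i}$, and $X'$ is sufficient. By the FIP, some truncation of $X'$ is sufficient. For large $n$, this truncation is contained in the forest obtained from $X$ by replacing $W_i$ with $V^n[W_j^-]$. That forest supports the same seeds as $X-y$, a contradiction. ∎

Call $\Pi$ *$d$-shallow* for $\mathcal T$ if $\mathcal T,\mathcal A\models\Pi(\bar a)$ always implies $R_{\le d}\models\Pi(\bar a)$ for all runs $R$ over $\mathcal A$. The converse implication holds for every $\Pi$.

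**Lemma 4.2.** If $\mathcal T$ has the FIP, then every Datalog query is $(b^2+1)$-shallow for $\mathcal T$. For arbitrary $\mathcal T$, every monadic Datalog query is $d$-shallow for some $d$.

*Proof.* The first statement holds because $R_{\le b^2+1}$ receives a model.

A monadic query $\Pi$ is defined by a monadic second-order formula, say of quantifier rank $k$. Call two pendant trees equivalent if they have the same top edge and, with the root as a constant, the same theory of rank $k$. There are finitely many classes. Exchanging equivalent trees in a forest preserves the answers to $\Pi$ over $N$ [Mak04].

For a $q$-run $U$, choose $m(U)$ such that $U_{\le m(U)}$ is equivalent to $U_{\le n}$ for infinitely many $n$. Since derivations are finite, replacing $U$ by $U_{\le m(U)}$ in any forest preserves the answers to $\Pi$. By compactness there is a finite set of $q$-runs such that every $q$-run $W$ agrees with some $U$ in the set on the first $m(U)$ levels. Let $d$ bound these numbers $m(U)$, for all $q$.

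Now let $\mathcal T,\mathcal A\models\Pi(\bar a)$ and let $R$ be a run. Replace each tree $W$ attached to an individual by its $U$. The result is a run, so it satisfies $\Pi(\bar a)$. Truncating the trees $U$ one at a time preserves $\Pi(\bar a)$ and yields a part of $R_{\le d}$. ∎

For each of the finitely many trees $W$ that consist of the first $d$ levels of a $q$-run, let $\varphi_W(x)$ be the CQ that describes $W$ attached to $x$. Let $\Phi_d$ consist of these CQs, the atoms $A(x)$ and $r(x,y)$ over $\Sigma$, and one atom $M(x)$ with $M\notin\Sigma$.

**Lemma 4.3.** Let $\Pi$ be $d$-shallow for $\mathcal T$. Then $(\mathcal T,\Pi)$ can be evaluated in coNP. It can be evaluated in PTime if $\mathcal T$ is materializable and every $(\mathcal T,\varphi)$ with $\varphi\in\Phi_d$ can.

*Proof.* To refute $\Pi(\bar a)$, guess a seed and a truncated run $R_{\le d}$, which has linearly many nodes, and evaluate $\Pi$ on it.

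For the second statement, first test consistency by renaming $M$ in $\mathcal A$ and asking for $M(x)$. If $\mathcal A$ is inconsistent, every tuple is an answer. Otherwise, compute the forest $X$ that consists of $\mathcal A$, all entailed $\Sigma$-facts over $N$, and a copy of $W$ at $a$ whenever $\varphi_W(a)$ is entailed. Every model receives $X$.

A universal model receives a run $R$, and then every model receives $R$. So all facts of $R$ over $N$ and all trees of $R_{\le d}$ are entailed, which gives $R_{\le d}\to X$. Therefore $\mathcal T,\mathcal A\models\Pi(\bar a)$ iff $X\models\Pi(\bar a)$. ∎

**Theorem 4.4.** Datalog evaluation w.r.t. an $\mathcal{ALCHIQ}$-TBox with the FIP is in coNP. For an $\mathcal{ALCFI}$-TBox with the FIP, it is in PTime iff CQ-evaluation is. For monadic Datalog, both statements hold without the FIP.

*Proof.* The coNP bounds follow from Lemmas 4.2 and 4.3, and CQs are monadic Datalog queries. Suppose that CQ-evaluation is in PTime. If PTime = NP, the coNP bound suffices. Otherwise the TBox is materializable by Theorem 2.4, and Lemma 4.3 applies. ∎

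## 5 Pinned Rays

In this section $\mathcal T$ lacks the FIP. We look for an infinite path that a query can follow without error. A *ray* in a forest is a sequence $x_0,x_1,\dots$ in which $x_0\in N$ and each $x_{i+1}$ is a child of $x_i$.

**Definition 5.1.** A ray in a sufficient forest $X$ is *pinned* by sets $O_i\subseteq P_i\subseteq Q$, $i\ge0$, if the following hold.

- **(R1)** If $p\in P_i$, $\rho(p)\subseteq\mathsf{rol}(x_i,z)$ and $p\in S_X(z)$, then $z=x_{i+1}$ and $p\notin O_i$.
- **(R2)** If $p\in P_i\setminus O_i$ and $D\in\delta(p)$, then $D\cap P_{i+1}\ne\emptyset$.
- **(R3)** If $X$ supports $(\mathcal B,\sigma)$, then $\sigma(x_0)\cap P_0\neq\emptyset$.

By (R1), a state in $P_i$ can leave $x_i$ only along the ray, and a state in $O_i$ cannot leave it at all. By (R2) and (R3), every run from a supported seed has a branch that keeps producing states from the sets $P_i$, unless it reaches a state from some $O_i$.

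We start from a structure that is minimal in a strong sense.

**Lemma 5.2.** There are an ABox and an infinite sufficient forest $X$ over it with the following property. For every run $R$ and homomorphism $g\colon R\to X$, there is a homomorphism $s\colon X\to R$ with $g\circ s=\mathrm{id}$.

*Proof.* By $(*)$, some run $R_0$ has no sufficient truncation. All runs below are over the ABox of $R_0$.

**Claim 1.** There is a run $R_1\to R_0$ such that, for all runs $R$, $R\to R_1$ implies $R_1\to R$.

Enumerate all truncations of runs as $F_1,F_2,\dots$. Let $C_0=\{R\mid R\to R_0\}$. Let $C_n=\{R\in C_{n-1}\mid F_n\not\to R\}$ if this set is non-empty, and $C_n=C_{n-1}$ otherwise.

Each of the conditions $R_{\le k}\to R_0$ and $F_n\not\to R$ depends only on a truncation of $R$. So the sets $C_n$ are topologically closed and non-empty, and they have a common member $R_1$.

Let $R\to R_1$. Then $R$ also lies in every $C_n$. If $F_n$ is a truncation of $R_1$, then $R_1\in C_n$ shows that the second case applied at step $n$. Thus every member of $C_{n-1}$ receives $F_n$, and in particular $R$ does. Hence $R_1\to R$, which proves Claim 1.

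Consider the parent-closed sets of nodes of $R_1$ that induce a forest receiving $R_1$. The intersection of a chain of such sets agrees, up to any given depth, with a member of the chain. It is therefore again such a set. By Zorn's lemma there is a minimal one. Let $X$ be the forest that it induces. Then $X$ is sufficient. It is infinite because $X\to R_0$.

**Claim 2.** Every homomorphism $h\colon X\to X$ is an automorphism.

The map $h$ sends each finite set $X_{\le n}$ into itself. So the powers $h^{k!}$ converge pointwise to an idempotent homomorphism $e$. The image of $e$ is connected to $N$, hence parent-closed, and it receives $R_1$. By minimality $e$ is surjective, and thus the identity. The pointwise limit of $h^{k!-1}$ is then a homomorphism inverse to $h$. This proves Claim 2.

Now let $g\colon R\to X$. Since $X\subseteq R_1$, Claim 1 gives a homomorphism $f\colon X\to R$. By Claim 2 we can put $s=f\circ(g\circ f)^{-1}$. ∎

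**Lemma 5.3.** The forest $X$ of Lemma 5.2 has a pinned ray.

*Proof.* By König's lemma, $X$ has a ray $x_0,x_1,\dots$. A *placement* of a state $p$ at a node $x$ is a homomorphism from a $p$-run to $X$ that sends the root to some $z$ with $\rho(p)\subseteq\mathsf{rol}(x,z)$. A placement at $x_i$ *follows the ray* if it maps some branch, starting at the root, to $x_{i+1},x_{i+2},\dots$ in this order.

Let $P_i$ be the set of states all of whose placements at $x_i$ follow the ray. Let $O_i\subseteq P_i$ be the set of states that have no placement at $x_i$. Then (R1) is immediate.

For (R2), let $p\in P_i\setminus O_i$ and $D\in\delta(p)$. Some placement of $p$ at $x_i$ sends the root to $x_{i+1}$. So $\rho(p)\subseteq\mathsf{rol}(x_i,x_{i+1})$ and $L(p)\subseteq\mathsf{lab}(x_{i+1})$. If $D\cap P_{i+1}=\emptyset$, then each state in $D$ has a placement at $x_{i+1}$ that does not follow the ray. Joining these below a root with state $p$ gives a placement of $p$ at $x_i$ that does not follow the ray, a contradiction.

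For (R3), suppose that $X$ supports $(\mathcal B,\sigma)$ and $\sigma(x_0)\cap P_0=\emptyset$. For all $a\in N$ and $p\in\sigma(a)$, choose a placement of $p$ at $a$, so that none of those at $x_0$ follows the ray. Together they form a run $R$ and a homomorphism $g\colon R\to X$.

Take $s$ as in Lemma 5.2. Neither $s$ nor $g$ increases depth, so $s(x_i)$ has depth exactly $i$. Hence $s(x_0)=x_0,s(x_1),s(x_2),\dots$ is a branch of $R$. It is mapped by $g$ onto the ray, a contradiction. ∎

A finite program can use only a finite description of the sets $P_i$ and $O_i$, and only finite approximations of $S_X$. The next theorem provides both.

**Theorem 5.4.** If $\mathcal T$ lacks the FIP, then there are an ABox, a sufficient forest $X$ over it with a pinned ray $x_0,x_1,\dots$, and a number $c\geq 1$ such that

1. the sequence $(P_n,O_n)$ is ultimately periodic;
2. for all $n$, we have $S_X^{c(n+1)}(z)=S_X(z)$ whenever $z$ is a neighbour of $x_n$ or of an individual.

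*Proof.* Take a forest $Z$ with a ray $z_0,z_1,\dots$ pinned by sets $P'_k,O'_k$, as in Lemma 5.3. Let $W_k$ be the pendant tree at $z_{k+1}$. Give each index $k$ the colour

$$\big(S_Z(z_k),\ \text{behaviour of }W_k,\ P'_k,\ O'_k\big).$$

Choose an index $i$ whose colour occurs infinitely often, and then an index $j>i+m_{W_i}$ of the same colour. Write $W_i=V[W_j]$. Obtain $X$ from $Z$ by replacing $W_i$ with $V^\omega$, and let $\pi$ send each node of $X$ to its original in $Z$.

**Claim 1.** $S_X=S_Z\circ\pi$.

The neighbours of a node $x$ correspond bijectively to those of $\pi(x)$. The correspondence differs from $\pi$ only at the seams. There, a copy of $z_j$ has a copy of $z_{i+1}$ as a child in place of $z_{j+1}$, and this child has a copy of $z_j$ as its parent in place of $z_i$.

Since $i$ and $j$ have the same colour, the edges at the seams agree and $S_Z(z_i)=S_Z(z_j)$. By Lemma 3.3, also $S_Z(z_{i+1})=S_Z(z_{j+1})$. So the correspondence preserves edges and matches the values of $S_Z\circ\pi$ with those of $S_Z$. Hence $S_Z\circ\pi$ is closed and is contained in $S_X$.

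For the converse, note that $V^\omega$ and $W_i$ agree within distance $m_{W_i}$ of the root. Therefore

$$\beta_{V^\omega}\subseteq\beta_{W_i}=\beta_{W_j}.$$

By Lemma 3.3, $S_X\subseteq S_Z$ outside $V^\omega$, and in particular at $z_i$. We go through the copies of $V$ by induction. Suppose that the parent of a copy has an $S_X$-value contained in $S_Z(z_i)$. The pendant tree that starts with this copy is $V[V^\omega]$. On the copy, $S_X$ is thus contained in $S_{V[W_j],S_Z(z_i)}$, which equals $S_Z$ on $V$. In particular, the value at the copy of $z_j$ is contained in $S_Z(z_j)=S_Z(z_i)$. This continues the induction and proves Claim 1.

The forest $X$ has a ray $x_0,x_1,\dots$ that $\pi$ maps to $z_0,\dots,z_i,(z_{i+1},\dots,z_j)^\omega$. If $\pi(x_n)=z_k$, put $(P_n,O_n)=(P'_k,O'_k)$. This sequence is ultimately periodic.

Condition (R1) transfers along the correspondence of neighbours, by Claim 1. Condition (R2) holds at the seams because $(P'_j,O'_j)=(P'_i,O'_i)$. By Claim 1, $X$ and $Z$ support the same seeds, so $X$ is sufficient and (R3) holds.

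It remains to prove (2). Let $Y_n$ consist of the individuals, the nodes $x_0,\dots,x_n$, and the children of all these. Since $X$ is periodic, there is a $c_1$ with $|Y_n|\le c_1(n+1)$ for all $n$. For the same reason, the trees $W$ that hang off the sets $Y_n$ fall into finitely many isomorphism classes in total. Let $m$ bound their numbers $m_W$.

**Claim 2.** If $S_X^k$ and $S_X^{k+m+1}$ agree on $Y_n$, then they agree with $S_X$ there.

The iteration is decreasing, so it has the same restriction $\ell$ to $Y_n$ in all rounds from $k$ to $k+m+1$. Let $W$ hang off $x\in Y_n$. By induction on $u\le m$, the labelling $S_X^{k+u}$ is contained in $S^u_{W,\ell(x)}$ on $W$. So the value of $S_X^{k+m}$ at the root of $W$ is contained in $\beta_W(\ell(x))$.

Since $\ell$ is the restriction of $\Gamma S_X^{k+m}$ to $Y_n$, it follows that $\ell\subseteq\Gamma_{Y_n}\ell$. Lemma 3.3 gives $\ell\subseteq S_X$, which proves Claim 2.

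The restriction of $S^k_X$ to $Y_n$ changes at most $|Q||Y_n|$ times as $k$ grows. So Claim 2 applies to some $k\le(m+1)|Q||Y_n|$, and (2) holds with $c=(m+1)|Q|c_1$. ∎

## 6 A Gap Theorem for $\mathcal{ALCHIQ}$

**Theorem 6.1 (Gap).** Let $\mathcal T$ be an $\mathcal{ALCHIQ}$-TBox. If $\mathcal T$ has the FIP, then Datalog evaluation w.r.t. $\mathcal T$ is in coNP. Otherwise there is a Boolean binary Datalog query $\Pi$ such that evaluating $(\mathcal T,\Pi)$ is r.e.-complete.

*Proof.* The first statement is part of Theorem 4.4. For the second, take $\mathcal A$, $X$, the ray and $c$ from Theorem 5.4.

Since $(P_n,O_n)$ is ultimately periodic, there are a number $j$ and a map $k\mapsto k^+$ on $\{0,\dots,j\}$ with the following property. If we put $[0]=0$ and $[n+1]=[n]^+$, then $(P_n,O_n)=(P_{[n]},O_{[n]})$ for all $n$. Let $\mathcal A^*=\mathcal A\cup\{M_a(a)\mid a\in N\}$, with fresh concept names $M_a$.

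**Finding the ray.** We first define a program $\Pi_{\rm ray}$. The expressions $\rho(p)(x,y)$ and $L(q)(x)$ stand for the corresponding conjunctions of atoms. The fact $F_{q,u}(z,x_n)$ is meant to say that $q\in S^{cn+u}(z)$. The rules range over all $a\in N$, $q\in Q$, $k\le j$ and roles $r$ over $\Sigma$.

$$
\begin{aligned}
\mathsf{Dom}(x)&\leftarrow M_a(x)\\
\mathsf{Dom}(y)&\leftarrow\mathsf{Dom}(x)\wedge r(x,y)\\
\mathsf{At}_0(x)&\leftarrow M_{x_0}(x)\\
F_{q,0}(z,x)&\leftarrow\mathsf{Dom}(z)\wedge M_{x_0}(x)\\
F_{q,0}(z,y)&\leftarrow F_{q,c}(z,x)\wedge\mathsf{Next}(x,y)\\
F_{q,u+1}(z,x)&\leftarrow\mathsf{Dom}(z)\wedge\mathsf{At}_k(x)\wedge L(q)(z)\wedge\textstyle\bigwedge_{p\in D}\big(\rho(p)(z,z_p)\wedge F_{p,u}(z_p,x)\big)&&(u<c,\ D\in\delta(q))\\
\mathsf{Next}(x,y)&\leftarrow\mathsf{At}_k(x)\wedge\rho(p)(x,y)\wedge F_{p,c}(y,x)&&(p\in P_k)\\
\mathsf{At}_{k^+}(y)&\leftarrow\mathsf{At}_k(x)\wedge\mathsf{Next}(x,y)
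\end{aligned}
$$

The remaining rules accept when they find something that $X$ does not contain. Here $a,a'\in N$, and $A$ and $r$ are from $\Sigma$.

$$
\begin{aligned}
\mathsf{goal}&\leftarrow\mathsf{At}_k(x)\wedge\rho(p)(x,y)\wedge F_{p,c}(y,x)&&(p\in O_k)&&\text{(G1)}\\
\mathsf{goal}&\leftarrow M_a(y)\wedge\rho(p)(y,z)\wedge M_{x_0}(x)\wedge F_{p,c}(z,x)&&(p\notin\partial S_X(a))&&\text{(G2)}\\
\mathsf{goal}&\leftarrow M_a(y)\wedge A(y)&&(A(a)\notin X)&&\text{(G3)}\\
\mathsf{goal}&\leftarrow M_a(y)\wedge M_{a'}(z)\wedge r(y,z)&&(r(a,a')\notin X)&&\text{(G4)}
\end{aligned}
$$

**Claim 1.** In $X\cup\mathcal A^*$, the program $\Pi_{\rm ray}$ does not derive $\mathsf{goal}$. Apart from $\mathsf{Dom}$-facts, it derives only facts of the forms

- $\mathsf{At}_{[n]}(x_n)$,
- $\mathsf{Next}(x_n,x_{n+1})$, and
- $F_{q,u}(z,x_n)$ with $q\in S_X^{cn+u}(z)$.

We argue by induction on derivations. The nodes $x_n$ are pairwise distinct, so each determines its index. The rules for $\mathsf{At}$ and $F$ then preserve the stated forms by the definitions of $[n]$ and $\Gamma$.

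Suppose that the body of the rule for $\mathsf{Next}$, or of (G1), is satisfied. Then $x=x_n$ and $k=[n]$ for some $n$, the node $y$ is a neighbour of $x_n$, and $p\in S_X^{c(n+1)}(y)$. By Theorem 5.4(2), $p\in S_X(y)$. By (R1), $y=x_{n+1}$ and $p\notin O_k$. So the $\mathsf{Next}$-fact has the stated form, and (G1) never fires.

Likewise, a match of (G2) would give $p\in S^c_X(z)=S_X(z)$, and hence $p\in\partial S_X(a)$. Rules (G3) and (G4) do not fire by construction. This proves Claim 1.

**Claim 2.** Let $R$ be any run over $\mathcal A$. In $R\cup\mathcal A^*$, either $\Pi_{\rm ray}$ derives $\mathsf{goal}$, or there are nodes $y_0=x_0,y_1,\dots$ for which it derives all the facts $\mathsf{At}_{[n]}(y_n)$ and $\mathsf{Next}(y_n,y_{n+1})$.

All nodes of $R$ satisfy $\mathsf{Dom}$. Once $y_0,\dots,y_n$ have been found, the program derives $F_{q,u}(z,y_n)$ for every $u\le c$ and every node $z$ with state $q$. This follows by induction on $n$ and $u$, mapping the variables $z_p$ to the children of $z$.

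If $X$ does not support the seed of $R$, then one of (G2)–(G4) fires. Otherwise, $y_0$ has a child with state in $P_0$, by (R3). Suppose that $y_n$ has a child $y$ with state $p\in P_n$. If $p\in O_n$, then (G1) fires. If not, put $y_{n+1}=y$. The program derives $\mathsf{Next}(y_n,y_{n+1})$ and $\mathsf{At}_{[n+1]}(y_{n+1})$, and by (R2) the node $y_{n+1}$ has a child with state in $P_{n+1}$. This proves Claim 2.

**Computing on the ray.** Fix a deterministic Turing machine with a one-way infinite tape and an r.e.-complete halting problem. Write its configurations as infinite words over a finite alphabet, storing the state at the head position. Position 0 always holds a marker $\triangleright$. The letter at a position $k\ge1$ is a function $f$ of the letters at positions $k-1,k,k+1$ one step earlier.

Let $\gamma_0\cdots\gamma_l\Box^\omega$ be the initial configuration for an input $w$. With fresh individuals $b_k$ and fresh symbols, put

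$$\mathcal A_w=\mathcal A^*\cup\{\mathsf{First}(b_0),\ e(b_l,x_0)\}\cup\{\mathsf{In}_{\gamma_k}(b_k)\mid k\le l\}\cup\{e(b_k,b_{k+1})\mid k<l\}.$$

The program $\Pi$, which does not depend on $w$, extends $\Pi_{\rm ray}$ by the following rules.

$$
\begin{aligned}
\mathsf{Succ}(x,y)&\leftarrow e(x,y)\\
\mathsf{Succ}(x,y)&\leftarrow\mathsf{Next}(x,y)\\
C_\gamma(x,t)&\leftarrow\mathsf{In}_\gamma(x)\wedge\mathsf{First}(t)\\
C_\Box(x,t)&\leftarrow\mathsf{At}_k(x)\wedge\mathsf{First}(t)\\
C_\triangleright(x,t')&\leftarrow\mathsf{First}(x)\wedge\mathsf{Succ}(t,t')\\
C_{f(\gamma,\gamma',\gamma'')}(y,t')&\leftarrow C_\gamma(x,t)\wedge C_{\gamma'}(y,t)\wedge C_{\gamma''}(z,t)\wedge\mathsf{Succ}(x,y)\wedge\mathsf{Succ}(y,z)\wedge\mathsf{Succ}(t,t')\\
\mathsf{goal}&\leftarrow C_\gamma(x,t)\qquad(\gamma\text{ contains a halting state})
\end{aligned}
$$

We show that $\mathcal T,\mathcal A_w\models\Pi$ iff the machine halts on $w$.

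Suppose that it halts. Every model of $\mathcal T$ and $\mathcal A_w$ is a model of $\mathcal A$, and so receives $R\cup\mathcal A_w$ for some run $R$ over $\mathcal A$. By Claim 2, either $\mathsf{goal}$ is derived there by $\Pi_{\rm ray}$, or $b_0,\dots,b_l,y_0,y_1,\dots$ is an infinite $\mathsf{Succ}$-path. In the second case, $\Pi$ derives the whole computation along this path, and hence $\mathsf{goal}$.

Suppose that it does not halt. Take a model $\mathcal J\to X$ of $\mathcal T$ and $\mathcal A$. Take also a model $\mathcal K$ of $\mathcal T$ that contains $b_0,\dots,b_l$, has only $\Sigma$-facts, and is disjoint from $\mathcal J$ and $X$. It exists because $\mathcal T$ is satisfiable and its models are closed under disjoint unions. Then $\mathcal J\cup\mathcal K\cup\mathcal A_w$ is a model of $\mathcal T$ and $\mathcal A_w$, and it maps to $X\cup\mathcal K\cup\mathcal A_w$.

No $\Sigma$-edge joins $X$ to $\mathcal K$, so Claim 1 remains true in the latter interpretation. Thus $\mathsf{Succ}$ is contained in the successor relation of the sequence $b_0,\dots,b_l,x_0,x_1,\dots$, whose members are distinct. By induction, every derived fact $C_\gamma(x,t)$ describes the actual computation. So $\mathsf{goal}$ is not derived. ∎

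## 7 An Effective Trichotomy for $\mathcal{ALCI}$

For an $\mathcal{ALCI}$-TBox we use a simpler presentation. We may assume that $\Sigma$ contains a role name.

Let $\Theta$ be the set of types realized in models of $\mathcal T$, and let $L(t)$ be the set of concept names in $t$. Write $t\leadsto_rt'$ if some model of $\mathcal T$ has an $r$-edge from an element of type $t$ to one of type $t'$. All of this is computable. A *witness* for $\exists r.C\in t$ is a type $t'$ with $t\leadsto_rt'$ and $C\in t'$.

A *typing* of $\mathcal A$ is a map $h\colon N\to\Theta$ such that $A\in h(a)$ for all $\Sigma$-facts $A(a)\in\mathcal A$, and $h(a)\leadsto_rh(a')$ for all $\Sigma$-facts $r(a,a')\in\mathcal A$. It is standard that the typings are exactly the type assignments induced by models.

The states are the pairs $(r,t)$, with edge $\{r\}$ and label $L(t)$. The set $\delta(r,t)=\delta(t)$ consists of all sets obtained by choosing, for each $\exists r'.C\in t$, one pair $(r',t')$ with $t'$ a witness. A seed is obtained from a typing $h$ by adding the concept names $L(h(a))$ at each $a$ and choosing $\sigma(a)\in\delta(h(a))$. Every run is a model and every model receives a run, so this is a presentation.

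Whether $(r,t)\in S_X(x)$ does not depend on $r$, so we regard labels as sets of types. A forest $X$ over $\mathcal A$ is then sufficient iff $\mathcal A$ has a typing $h$ with $h(a)\in S_X(a)$ for all $a\in N$. Facts outside $\Sigma$ play no role in this. We ignore them and allow isolated individuals.

**Theorem 7.1.** It is decidable whether an $\mathcal{ALCI}$-TBox has the FIP.

*Proof.* Compute $d$ as in Lemma 4.1. We must decide whether all runs truncated at depth $d$ are sufficient.

A *colour* is a triple $(K,t_0,U)$. Here $t_0\in\Theta$, the set $K\subseteq L(t_0)$ records asserted concept names, and $U$ is a family of pendant trees that can be attached to an individual of type $t_0$ in such a truncated run. There are finitely many colours, and they can be computed.

A *coloured graph* has coloured vertices and edges labelled with role names from $\Sigma$. The types $t_0$ at the two ends of an $r$-edge must be related by $\leadsto_r$. A finite coloured graph describes an ABox together with a truncated run $X$, and all truncated runs arise in this way.

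Given a list of types for each vertex, a *solution* is a typing that picks from these lists. So $\mathcal T$ has the FIP iff every finite coloured graph has a solution for the lists $S_X$.

These lists depend on the whole graph. We make them local by recording why each missing type is missing. Define an infinite coloured graph $\mathbb G$ as follows. A vertex $v$ consists of

- a colour $(K,t_0,U)$,
- a map $\nu_v\colon\Theta\to\mathbb N\cup\{\infty\}$, and
- a restriction $f_v(t)=\exists r.C\in t$ for each $t$ with $\nu_v(t)<\infty$ and $L(t)\subseteq L(t_0)$.

It must satisfy the following condition.

**(V)** If $f_v(t)=\exists r.C$ and $W\in U$ has top edge $\{r\}$, then $\beta_W(\{t'\mid\nu_v(t')\ge\nu_v(t)\})$ contains no witness for $\exists r.C\in t$.

There is an $r$-edge from $v$ to $v'$ if their types $t_0$ are related by $\leadsto_r$ and the following condition holds for both $(v,r,v')$ and $(v',r^-,v)$.

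**(E)** If $f_v(t)=\exists r.C$, then $\nu_{v'}(t')<\nu_v(t)$ for every witness $t'$ for $\exists r.C\in t$.

Let $\Lambda(v)=\{t\mid\nu_v(t)=\infty\}$.

**Claim 1.** $\mathcal T$ has the FIP iff every finite subgraph of $\mathbb G$ has a solution for $\Lambda$.

For "only if", let $X$ be the truncated run described by a finite subgraph. It is enough to show that $S_X(v)\subseteq\Lambda(v)$ for all its vertices. Otherwise, choose $v$ and $t\in S_X(v)$ with $\nu_v(t)$ finite and minimal. Then $f_v(t)=\exists r.C$ is defined, and it has a witness in $S_X(z)$ for some $r$-neighbour $z$ of $v$.

If $z$ is a vertex, then (E) contradicts minimality. If $z$ is the root of a tree $W\in U$, then $S_X(z)=\beta_W(S_X(v))$. By minimality, $S_X(v)\subseteq\{t'\mid\nu_v(t')\ge\nu_v(t)\}$, which contradicts (V).

For "if", take a finite coloured graph with truncated run $X$. Let $\ell^0$ be constantly $\Theta$ on $N$, and let $\ell^{k+1}=\Gamma_N\ell^k$. By Lemma 3.3, this sequence converges to $S_X$ on $N$. Let $\nu_a(t)$ be the least $k$ with $t\notin\ell^k(a)$, or $\infty$ if there is none.

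If $\nu_a(t)=k<\infty$ and $L(t)\subseteq\mathsf{lab}(a)$, let $f_a(t)$ be a restriction in $t$ for which $\Gamma_N$ finds no witness under $\ell^{k-1}$. Since $\ell^{k-1}(a')=\{t'\mid\nu_{a'}(t')\ge k\}$ for all $a'$, conditions (V) and (E) hold. We have mapped the graph into $\mathbb G$, preserving colours and edges and sending each $a$ to a vertex whose list is $S_X(a)$. A solution on the image pulls back. This proves Claim 1.

The *pattern* of a vertex $v$ consists of its colour, $f_v$, $\Lambda(v)$, and the preorder that $\nu_v$ induces on $\Theta$. Let $G$ be the finite quotient of $\mathbb G$ by patterns, with an $r$-edge wherever two representatives have one. Conditions (V) and (E) depend only on the relative order of the values of $\nu$. So $G$ can be computed by inspecting the vertices whose finite values are below $2|\Theta|$.

**Claim 2.** Every finite subgraph of $\mathbb G$ has a solution for $\Lambda$ iff $G$ has one.

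A solution of $G$ lifts to $\mathbb G$. Conversely, if all finite subgraphs have solutions, then $\mathbb G$ has a solution $h$ by compactness. If a pattern has $k$ distinct finite values, its vertices correspond to the $k$-element subsets of $\mathbb N$, and $h$ colours these subsets with types.

Apply Ramsey's theorem once for each pattern. We obtain an infinite $H\subseteq\mathbb N$ such that, on the vertices with finite values in $H$, the type $h(v)$ depends only on the pattern. Since $H$ is order-isomorphic to $\mathbb N$, every edge of $G$ is represented among these vertices. So $h$ induces a solution of $G$, which proves Claim 2.

Whether $G$ has a solution can be decided by exhaustive search. ∎

**Theorem 7.2 (Trichotomy).** For every $\mathcal{ALCI}$-TBox, Datalog evaluation is in PTime, coNP-complete, or r.e.-complete. There is an algorithm that, given the TBox, outputs one of these statements that is true. The cases are mutually exclusive unless PTime = NP.

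*Proof.* Decide the FIP. If it fails, Theorem 6.1 gives r.e.-completeness. Suppose that it holds, so that evaluation is in coNP.

Take $d$ from Lemma 4.1, and let $\Phi$ consist of the queries $\varphi_W(x)$ and $A(x)$, $A\in\Sigma$, from $\Phi_d$. For our presentation these are ELIQs. We claim that $\mathcal T$ is materializable iff the following holds.

$(\dagger)$ For every ABox and any two of its models, there is a model in which $\varphi(a)$, for $\varphi\in\Phi$ and $a\in N$, is true only if it is true in both.

A universal model witnesses $(\dagger)$. Conversely, let $\mathcal A$ be consistent. Applying $(\dagger)$ finitely often gives a model, and hence a run $R$, in which only entailed facts $\varphi(a)$ are true. Then every model receives $R_{\le d}$. By Lemma 4.1, $R_{\le d}$ receives a model, and this model is universal.

To decide $(\dagger)$, extend types by the subconcepts of the queries in $\Phi$. Let $\mathcal P$ be the ABox whose individuals are the pairs of extended types. It asserts a concept name if both components contain it, and an $r$-edge if $\leadsto_r$ holds in both components.

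The two projections are typings of $\mathcal P$, and any two typings of an ABox combine into a homomorphism to $\mathcal P$. So $(\dagger)$ holds iff $\mathcal P$ has a typing $g$ with $g(t_1,t_2)\cap\Phi\subseteq t_1\cap t_2$ for all pairs. This is a finite check.

If $\mathcal T$ is not materializable, evaluation is coNP-complete by Theorem 2.4. Otherwise, apply Theorem 2.5 to the finitely many ELIQs in $\Phi\cup\{M(x)\}$. If one of them is reported coNP-hard, evaluation is coNP-complete. If all are reported tractable, then all of $\Phi_d$ is tractable, because a consistent ABox entails only the role facts that it contains. Evaluation is then in PTime by Lemmas 4.2 and 4.3. ∎

Without counting, the FIP can also be expressed in terms of finite models.

**Theorem 7.3.** For an $\mathcal{ALCI}$-TBox $\mathcal T$, the following are equivalent.

1. Evaluating $(\mathcal T,\Pi)$ is decidable for every Datalog query $\Pi$.
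2. $\mathcal T$ has the FIP.
3. For every ABox, every model receives a finite model.
4. For every ABox and Datalog query, the certain answers over finite models and over all models coincide.

*Proof.* The equivalence of (1) and (2) is Theorem 6.1.

For (2) ⇒ (3), take $g\colon\mathcal J\to\mathcal I$ with finite image. Identify elements of $\mathcal J$ that have the same type and the same image under $g$. By the usual filtration argument, the quotient preserves types. It is a finite model that maps to $\mathcal I$.

The implication (3) ⇒ (4) follows from preservation under homomorphisms.

For (4) ⇒ (2), suppose that the FIP fails. Extend $\Pi_{\rm ray}$ by rules that derive $\mathsf{goal}$ from a $\mathsf{Next}$-cycle. By Claim 2 in the proof of Theorem 6.1, this query holds in every finite model of $\mathcal T$ and $\mathcal A^*$. By Claim 1 there, it fails in a model that maps to $X\cup\mathcal A^*$. ∎

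Under an $\mathcal{ELI}$-TBox, every ABox has a universal model. Condition (3) then says that every ABox has a finite universal model, which is equivalent to termination of the core chase [DNR08].

## 8 Undecidability in $\mathcal{ALCF}$

Theorem 6.1 covers functional roles, but with them its criterion is no longer effective.

We use the construction in [LW17, Section 7], which builds on [BBLW16]. From an instance $\mathfrak P$ of the undecidable finite rectangle tiling problem, it produces an $\mathcal{ALCF}$-TBox $\mathcal T_{\mathfrak P}$, a signature $\Sigma_g$ containing all its role names, and a concept name $A\notin\Sigma_g$, with the following properties.

- **(a)** The one-element interpretation without facts is a model of $\mathcal T_{\mathfrak P}$, and $A$ occurs only positively in $\mathcal T_{\mathfrak P}$.
- **(b)** If $\mathfrak P$ has a tiling, then some consistent $\Sigma_g$-ABox entails $A(a)$ for some individual $a$.
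- **(c)** If $\mathfrak P$ has no tiling, then every consistent $\Sigma_g$-ABox has a model with no additional elements, no additional $\Sigma_g$-facts, and $A$ empty.

**Theorem 8.1.** It is undecidable whether an $\mathcal{ALCF}$-TBox has the FIP.

*Proof.* For each concept name $B\notin\Sigma_g$ of $\mathcal T_{\mathfrak P}$, take fresh symbols $r_B,s_B,Z_B$ and put $K_B=\exists r_B.\forall s_B.Z_B$. Obtain $\mathcal T$ from $\mathcal T_{\mathfrak P}$ by replacing each such $B$ with $K_B$ and adding

- $\top\sqsubseteq\forall r_B.\exists s_B.Z_B$ for each $B$,
- inclusions that give every element occurring in a $\Sigma_g$-fact an $r_B$-successor, for each $B$, and
- $K_A\sqsubseteq\exists u.K_A$, with $u$ fresh.

We show that $\mathcal T$ has the FIP iff $\mathfrak P$ has no tiling.

Given an interpretation and a set $E_B$ of its elements for each $B$, define its *completion* in three steps, using fresh elements.

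1. Give each element of $E_B$ an $r_B$-successor whose only $s_B$-successor is in $Z_B$.
2. Give each other element that occurs in a $\Sigma_g$-fact an $r_B$-successor.
3. Give each $r_B$-successor not created in Step 1 two $s_B$-successors, one in $Z_B$ and one not.

In the completion, $K_B$ holds exactly on $E_B$, and the first two kinds of added inclusions are satisfied. By (a), the fresh elements satisfy the translation of $\mathcal T_{\mathfrak P}$.

Suppose that $\mathfrak P$ has no tiling, and let $\mathcal A$ be consistent with $\mathcal T$. Its $\Sigma_g$-part is consistent with $\mathcal T_{\mathfrak P}$. Let $E_B$ be the extension of $B$ in the model from (c), or empty if the $\Sigma_g$-part is empty. The completion of $\mathcal A$ is a finite model of $\mathcal T$ and $\mathcal A$. By the first two kinds of added inclusions, it maps to every model. So $\mathcal T$ has the FIP.

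Suppose that $\mathfrak P$ has a tiling. Take the ABox from (b) and a model of it and $\mathcal T_{\mathfrak P}$ that uses no fresh symbols. Attach to each element in $A$ an infinite $u$-path of new elements in $A$. By (a), this is still a model of $\mathcal T_{\mathfrak P}$. Its completion, with $E_B$ the extension of $B$, is a model of $\mathcal T$ without $u$-cycles. But every model of $\mathcal T$ and this ABox has an infinite $u$-path, and any finite image of that path contains a cycle. So the FIP fails. ∎

## 8 Discussion

An $\mathcal{ALCHIQ}$-TBox admits decidable Datalog querying exactly when it has the FIP, and in that case recursion keeps the data complexity within coNP. The upper bounds under the FIP use only that queries are preserved under homomorphisms and can be evaluated in PTime on finite interpretations. They therefore apply to every query language with these two properties. Three questions remain open.

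(1) Does every TBox without the FIP have an undecidable *linear* Datalog query? Our rules for $F_{q,u}$ are non-linear. One route would be to find pinned rays along which the fixpoint converges in a bounded number of rounds.

(2) What happens with nominals, guarded ontologies or transitive roles? Section 5 relies on every node having finitely many neighbours, which fails in all three cases. Transitivity may require a different criterion. For transitive $r$, the inclusion $A\sqsubseteq\exists r.A$ generates a linear order, which has no finite image in itself but offers no evident successor relation.

(3) What is the exact complexity of deciding the FIP for $\mathcal{ALCI}$? We have made no attempt to optimize the procedure of Section 7.

## References

[BBLW16] F. Baader, M. Bienvenu, C. Lutz, F. Wolter. Query and predicate emptiness in ontology-based data access. *JAIR* 56, 2016.

[BFKR21] M. Bodirsky, T. Feller, S. Knäuer, S. Rudolph. On logics and homomorphism closure. *LICS*, 2021.

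[BPT13] M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. *J. Symb. Log.* 78(4), 2013.

[BtCLW14] M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39(4), 2014.

[Bul17] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[CEO14] D. Calvanese, T. Eiter, M. Ortiz. Answering regular path queries in expressive description logics via alternating tree-automata. *Inf. Comput.* 237, 2014.

[CHK+13] B. Cuenca Grau, I. Horrocks, M. Krötzsch, C. Kupke, D. Magka, B. Motik, Z. Wang. Acyclicity notions for existential rules and their application to query answering in ontologies. *JAIR* 47, 2013.

[CR03] D. Calvanese, R. Rosati. Answering recursive queries under keys and foreign keys is undecidable. *KRDB*, 2003.

[DNR08] A. Deutsch, A. Nash, J. Remmel. The chase revisited. *PODS*, 2008.

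[GLHS08] B. Glimm, C. Lutz, I. Horrocks, U. Sattler. Conjunctive query answering for the description logic SHIQ. *JAIR* 31, 2008.

[Her12] A. Hernich. Computing universal models under guarded TGDs. *ICDT*, 2012.

[HLPW17] A. Hernich, C. Lutz, F. Papacchini, F. Wolter. Dichotomies in ontology-mediated querying with the guarded fragment. *PODS*, 2017.

[KKOT15] B. Klin, E. Kopczyński, J. Ochremiak, S. Toruńczyk. Locally finite constraint satisfaction problems. *LICS*, 2015.

[LMTU19] M. Leclère, M.-L. Mugnier, M. Thomazo, F. Ulliana. A single approach to decide chase termination on linear existential rules. *ICDT*, 2019.

[LR98] A. Levy, M.-C. Rousset. Combining Horn rules and description logics in CARIN. *Artif. Intell.* 104, 1998.

[LW17] C. Lutz, F. Wolter. The data complexity of description logic ontologies. *LMCS* 13(4:7), 2017.

[Mak04] J. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Log.* 126, 2004.

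[MSS05] B. Motik, U. Sattler, R. Studer. Query answering for OWL-DL with rules. *J. Web Semant.* 3(1), 2005.

[RK13] S. Rudolph, M. Krötzsch. Flag & check: data access with monadically defined queries. *PODS*, 2013.

[Ros06] R. Rosati. The limits and possibilities of combining description logics and Datalog. *RuleML*, 2006.

[Sig10] M. Siggers. A strong Mal'cev condition for locally finite varieties omitting the unary type. *Algebra Universalis* 64, 2010.

[Zhu17] D. Zhuk. A proof of CSP dichotomy conjecture. *FOCS*, 2017.
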